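# An Explicit Transformation of Generalized Semi-Infinite Programs into Standard Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized semi-infinite problems (GSIP) with smooth inequality constraints and uniformly bounded index sets, on a ball in the decision space. One explicit polynomial in the constraint functions and their lower level gradients defines a standard semi-infinite problem (SIP) in the same decision variables, with a box as index set. Its feasible set is that of GSIP if the index sets satisfy the Mangasarian-Fromovitz condition, and is the closure of that set for generic data. The Reduction Ansatz is preserved. At re-entrant corners any such exact description must be degenerate. For generic data, a second formula with two sufficiently small parameters removes this defect. The resulting SIP satisfies the extended Mangasarian-Fromovitz condition at every feasible point and has exactly the local minimizers of GSIP on the closure of its feasible set. The Karush-Kuhn-Tucker points of the two problems correspond one-to-one, with equal indices. The generic results require neither convexity nor a constraint qualification for the index sets.

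Keywords: Generalized semi-infinite programming, exact reformulation, Reduction Ansatz, genericity

Mathematics Subject Classification: 90C34, 90C30, 90C31

## 1 Introduction

The subject of this paper is the problem

$$\text{GSIP:}\quad \min f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid g(x,y)\ge 0\ \text{ for all } y\in Y(x)\},$$
$$Y(x)=\{y\in\mathbb R^r\mid v_l(x,y)\ge0,\ l\in L\}.$$

Throughout, $L$ is finite and $f,g,v_l$ are $C^\infty$-functions. There are a compact set $C_0$ and a compact box $Z$ with

$$Y(x)\subset C_0\subset\operatorname{int}Z\quad\text{for all }x.\tag{1}$$

We work on a closed ball $K\subset\mathbb R^n$. A problem whose index set does not move with $x$ is called a SIP.

Still [15] asked when a GSIP can be turned into a SIP. Under the linear independence condition (LICQ) on all sets $Y(x)$, local coordinate changes give a $C^1$ description, a result due to Weber [16]. Under the Mangasarian-Fromovitz condition (MFCQ), Still obtained a Lipschitz description, which is not suited to Newton's method. Both constructions rely on implicit functions and finite coverings, and both hypotheses fail on open sets of data.

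Several later approaches need additional structure. The methods in [14, 8] require a convex lower level. Polak and Royset [13] obtain a SIP with additional decision variables when an augmented Lagrangian of the lower level is exact. Hu and Nie [7] use polynomial selections of $Y$, and describe their construction for nonlinear constraints as mostly open. General problems can be treated through disjunctive constraints [11], which are nonsmooth.

We give a transformation by a closed formula. Let $h$ be the column vector with the $m=|L|+1$ components $h_0=g$ and $h_l=-v_l$, $l\in L$. As in [3, 4], put

$$\hat h=\max_l h_l,\qquad \sigma(x)=\min_{y\in Z}\hat h(x,y),\qquad F=\{x\mid\sigma(x)\ge0\}.$$

By (1), $\hat h>0$ for $y\notin C_0$, and $\{\sigma>0\}\subset M\subset F$. If MFCQ holds on $Y(x)$, then the points with all $v_l>0$ are dense in $Y(x)$, so $x\in F$ implies $x\in M$. For generic data $F$ is the closure of $M$ [3, 4].

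Let $Z'$ be the set of points within distance 1 of $Z$. Choose constants with

$$c>\|D_yh_l\|,\qquad c>2\|D_y^2h_l\|,\qquad Q>1+2|h_l|\qquad\text{on }K\times Z',\text{ for all }l.\tag{2}$$

These inequalities persist on a slightly larger ball, so local notions at points of $K$ can and will refer to full neighborhoods in $\mathbb R^n$. With $B=D_yh$, $e=(1,\dots,1)^T$ and $q\in\mathbb R^m_+$, define

$$A=\operatorname{diag}(q)+\frac1cBB^T,\qquad N=\begin{pmatrix}A&e\\e^T&0\end{pmatrix},\qquad z=\begin{pmatrix}h+q\\1\end{pmatrix},\qquad d=-\det N .$$

Our basic object is $\Theta(x,y,q)=\frac12z^TN^{-1}z$, a rational function of $h$, $B$ and $q$. We treat its poles in two ways.

The first is to clear the denominator. Let $\mathrm{SIP}_0$ be the problem of minimizing $f$ subject to

$$G(x,y,q,s):=-\tfrac12z^T\operatorname{adj}(N)z+\tfrac12 s\,d+\|h+q+se\|^2\ge0,\qquad (y,q,s)\in Z\times[0,Q]^{m+1}.\tag{3}$$

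Theorem 2 shows, with no further assumption, that (3) describes $F$ exactly on $K$ and inherits the Reduction Ansatz wherever GSIP has it. Polynomial data give a polynomial SIP.

The second way is to move $q$ away from the poles. Fix a $C^\infty$-function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. For $\delta>0$ and $0<\varepsilon\le1$, let $\mathrm{SIP}_{\delta,\varepsilon}$ be the problem of minimizing $f$ subject to

$$G_\varepsilon(x,y,q):=\Theta\big(x,y,\ q+\varepsilon\chi(d(x,y,q)/\delta)\,e\big)\ge0,\qquad (y,q)\in Z\times[0,Q]^m.\tag{4}$$

Theorem 3 concerns generic data, with first $\delta$ and then $\varepsilon$ chosen small. On $K$, the problem $\mathrm{SIP}_{\delta,\varepsilon}$ is then smooth and regular, and its local minimizers are exactly those of $f$ on $\operatorname{cl}M$. No passage to the limit is needed.

The ingredients have precedents. The function $\Theta$ is modeled on the exact penalty functions of Fletcher [1] and the multiplier estimates of Glad and Polak [2]. Lemma 3a is the usual estimate for a linearized proximal model, also used for forward-backward envelopes (cf. [8]). The shift in (4) amounts to a quadratic smoothing of a maximum [12]. Smoothing that preserves Morse indices was studied for SIP by Jongen and Stein [10]. The generic structure of GSIP is due to Günzel, Jongen and Stein [5] and to Jongen and Shikhman [9]. Our contribution consists of the formulas (3), (4) and their exactness.

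Section 2 shows by examples what a transformation can achieve. Section 3 provides the required form of the generic theory. The two transformation theorems are proved in Section 4, and Section 5 draws numerical conclusions.

## 2 Examples

Recall that a feasible point of a SIP satisfies the extended Mangasarian-Fromovitz condition (EMFCQ) if $0$ is not in the convex hull of the $x$-gradients of the active constraints.

**Example 1** *(The closure is needed.)* Let $g=-1$ and $v=1-x^2-y^2$ with $x,y\in\mathbb R$. Then $M=\{|x|>1\}$ and $F=\{|x|\ge1\}$. At $x=\pm1$ the set $Y(x)$ violates MFCQ. These features survive small perturbations. Since a SIP has a closed feasible set, it cannot describe $M$ itself.

**Example 2** *(Exactness and regularity can conflict.)* Following [15], let $g=y-x_2$ and $Y(x)=\{y\mid y\ge x_1,\ y\ge-x_1,\ y\le2\}$. Near the origin, $M=F=\{x_2\le|x_1|\}$. After a small perturbation, $M$ is still locally a union of two regions with smooth, transversally intersecting boundaries. Its tangent cone at the corner is not convex. Under EMFCQ, the feasible set of a $C^1$ SIP has convex tangent cones. So we must either allow degenerate feasible points, as in (3), or alter the feasible set, as in (4).

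**Example 3** *(Derivatives must enter the formula.)* For $(a,b,\beta)$ near $(0,0,1)$ and $|x|\le1$, take

$$f=x,\qquad g=x-a+\beta(y-b),\qquad v_1=y-b-(x-a),\qquad v_2=9-y^2 .$$

LICQ holds, feasibility means $x\ge a$, and the solution is $x=a$. Consider a fixed $C^1$ constraint $\Psi(x,y,g,v_1,s)\ge0$, with $(y,s)$ in a fixed compact set. Suppose that $x=a$ is a local minimizer of the resulting SIP for an open set of parameters.

Fix one such parameter and an index $(y,s)$ active at $x=a$. The function

$$(a,b,\beta)\mapsto\Psi(a,y,\beta(y-b),y-b,s)$$

is nonnegative and vanishes at this parameter. Hence

$$\Psi_x=0,\qquad \beta\Psi_g+\Psi_{v_1}=0,\qquad (y-b)\Psi_g=0.$$

If $y=b$, the function vanishes for all nearby $\beta$, so the second equation holds for all of them. In either case $\Psi_g=\Psi_{v_1}=0$, and EMFCQ fails at the solution.

## 3 Reduction Ansatz and KKT points

Let $\Delta$ be the unit simplex in $\mathbb R^m$. We write $B_l$ for the rows of $B$, $B_I$ for the submatrix with rows $l\in I$, and $H_\lambda=\sum_l\lambda_lD_y^2h_l$. For $x\in F$, define the set of *active points* $Y_0(x)=\{y\mid\hat h(x,y)=0\}\subset Y(x)$. For $y\in Y_0(x)$ put

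$$I(x,y)=\{l\mid h_l(x,y)=0\},\qquad\Lambda(x,y)=\{\lambda\in\Delta\mid\lambda^TB=0,\ \lambda_l=0\text{ for }l\notin I(x,y)\}.$$

The set $\Lambda(x,y)$ is nonempty, because $y$ minimizes $\hat h(x,\cdot)$. Let

$$V(x)=\operatorname{conv}\{\lambda^TD_xh(x,y)\mid y\in Y_0(x),\ \lambda\in\Lambda(x,y)\}.$$

The condition *Sym-MFCQ* of [3] is $0\notin V(x)$. A point $x\in F$ is a *KKT point* if $Df(x)$ is a nonnegative, possibly empty, combination of elements of $V(x)$.

We call $y\in Y_0(x)$ *regular* if the rows $B_l$, $l\in I=I(x,y)$, are affinely independent. Since $\Lambda(x,y)\neq\emptyset$, this is equivalent to $\operatorname{rank}B_I=|I|-1$, and it makes $\Lambda(x,y)$ a singleton. LICQ implies regularity, but the active points of Example 1 are regular too. Let $S$ be the compact set of all $x\in F\cap K$ that have a nonregular active point.

The next condition is the symmetric Reduction Ansatz (cf. [5]). It is implied by the Reduction Ansatz of [15].

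**A$_{\rm red}$** (at $x\in F$): *Each $y\in Y_0(x)$ is regular, its multiplier satisfies $\lambda_l>0$ for all $l\in I=I(x,y)$, and $H_\lambda$ is positive definite on $\ker B_I$.*

For a SIP on a box, the Reduction Ansatz means that each active index is a *nondegenerate* lower level minimizer. That is, strict complementarity holds and the Hessian is positive definite along the face containing the index in its relative interior. The SIP is then locally a finite program [6].

A KKT point of a finite program is *nondegenerate* if LICQ and strict complementarity hold and the Hessian of the Lagrangian is nonsingular on the tangent space. The number of negative eigenvalues there is its *Morse index*. Such a point is a local minimizer if and only if the index is zero.

**A$_{\rm gen}$:** *Sym-MFCQ holds on $F\cap K$. Each KKT point $\bar x\in K$ lies in $\operatorname{int}K$ and has finitely many active points $\bar y^1,\dots,\bar y^p$. With $I_j=I(\bar x,\bar y^j)$ and $k_j=|I_j|$, the following hold.*

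1. *There are $\bar\nu^j_l>0$, $l\in I_j$, such that $(\bar x,\bar y,\bar\nu)$ is a critical point with nonsingular Hessian of*
$$\mathcal L(x,y^1,\dots,y^p,\nu)=f(x)-\sum_{j=1}^p\sum_{l\in I_j}\nu^j_lh_l(x,y^j).$$
2. *At $(\bar x,\bar y^j)$, any $\min(k_j-1,r)$ rows of $B_{I_j}$ are linearly independent, and $H_{\bar\nu^j}$ is positive definite on $\ker B_{I_j}$.*

By 1, the constraints $h_l(x,y^j)$ have independent gradients with respect to $(x,y^1,\dots,y^p)$, so $\bar\nu$ is unique. If $k_j\le r+1$, then $\bar y^j$ satisfies the requirements of A$_{\rm red}$. Otherwise $\bar y^j$ is not regular, and we call it a *corner point*.

Let $n_-$ be the number of negative eigenvalues of $D^2\mathcal L(\bar x,\bar y,\bar\nu)$, and define $\operatorname{ind}(\bar x)=n_--p(r+1)$. Without corner points, this is the Morse index of the reduced problem (see the proof of Theorem 3c). In general,

$$\operatorname{ind}(\bar x)\ge\sum_j\max(k_j-r-1,0).\tag{5}$$

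To see this, note that the $(y^j,\nu^j)$-block of the Hessian is the form $-\eta^TH_{\bar\nu^j}\eta-2\zeta^TB_{I_j}\eta$. For large $T$ it is nonpositive on the space

$$\{(\eta,\ TB_{I_j}\eta+\zeta_0)\mid\zeta_0^TB_{I_j}=0\},$$

which has dimension $r+k_j-\min(k_j-1,r)$. Since $D^2\mathcal L$ is nonsingular, $n_-$ is at least the sum of these dimensions, which gives (5). In Example 2 with $f=-x_2$, the origin has one corner point and index 1.

We also need a smoothed lower level. For $\mu\ge0$ put

$$\rho(\lambda)=1-\tfrac12\|\lambda\|^2,\qquad\hat h_\mu=\max_{\lambda\in\Delta}\ \big(\lambda^Th+\mu\rho(\lambda)\big).$$

Then $\hat h\le\hat h_\mu\le\hat h+\mu$. A vector $\lambda\in\Delta$ attains the maximum if and only if, for some $t$, we have $h_l-\mu\lambda_l\le t$ for all $l$, with equality where $\lambda_l>0$. If also $\lambda^TB(x,y)=0$, we call $(y,\lambda)$ a *$\mu$-stationary pair* for $x$.

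**Lemma 1** *Let $\bar y\in Y_0(\bar x)$. Assume that A$_{\rm red}$ holds at $\bar x$, or that A$_{\rm gen}$ holds and $\bar x\in K$ is a KKT point. Then there are $\gamma>0$ and a closed ball $W$ around $\bar y$ with the following property. For $x$ near $\bar x$ and small $\mu\ge0$, each $\mu$-stationary pair $(y,\lambda)$ with $y\in W$ satisfies*

$$\hat h_\mu(x,y')\ge\hat h_\mu(x,y)+\gamma\|y'-y\|^2\qquad\text{for all }y'\in W.$$

*In particular, at most one $y\in W$ belongs to such a pair. This remains true under $C^2$-small perturbations of $h$.*

**Proof.** For each $\lambda\in\Lambda(\bar x,\bar y)$, the matrix $H_\lambda$ is positive definite on $\{\eta\mid B_l\eta=0\text{ whenever }\lambda_l>0\}$. At a regular point this is assumed. At a corner point, $\lambda$ has at least $r+1$ positive entries, so the space is $\{0\}$. By compactness of $\Lambda(\bar x,\bar y)$, there are $T,\gamma>0$ with

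$$\tfrac12\eta^TH_\lambda\eta+T\sum_l\lambda_l(B_l\eta)^2\ge4\gamma\|\eta\|^2$$

for all these $\lambda$. As $(x,y,\mu)\to(\bar x,\bar y,0)$, the multipliers of stationary pairs accumulate in $\Lambda(\bar x,\bar y)$. So the inequality holds with $3\gamma$ at all pairs under consideration.

Put $\eta=y'-y$ and $\lambda'_l=\lambda_l(1+TB_l\eta)$. Since $\lambda^TB=0$, we have $\lambda'\in\Delta$ if $W$ is small. Since $h-\mu\lambda$ is constant on the support of $\lambda$,

$$\lambda'^Th(x,y)+\mu\rho(\lambda')=\hat h_\mu(x,y)-\tfrac\mu2\|\lambda'-\lambda\|^2.$$

Using $\lambda'$ in the definition of $\hat h_\mu(x,y')$ and expanding $h$ gives

$$\hat h_\mu(x,y')-\hat h_\mu(x,y)\ge T\sum_l\lambda_l(B_l\eta)^2+\tfrac12\eta^TH_\lambda\eta-\tfrac\mu2\|\lambda'-\lambda\|^2-o(\|\eta\|^2).$$

The last two terms are each at most $\gamma\|\eta\|^2$ in size when $W$ and $\mu$ are small. These bounds persist under $C^2$-small perturbations. □

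Now let $\bar x$ be a KKT point as in A$_{\rm gen}$, and choose disjoint balls $W_j\subset\operatorname{int}Z$ around the $\bar y^j$ as in Lemma 1. Write $\nu^j=\alpha_j\lambda^j$ with $\sum_{l\in I_j}\lambda^j_l=1$, and set $\lambda^j_l=0$ for $l\notin I_j$. For $\mu=(\mu_1,\dots,\mu_p)\ge0$ define

$$\mathcal L_\mu=f(x)-\sum_j\alpha_j\Phi_j(x,y^j,\lambda^j),\qquad\Phi_j(x,y,\lambda)=\lambda^Th(x,y)+\mu_j\rho(\lambda).$$

This is a $C^2$-small perturbation of $\mathcal L$ near $(\bar x,\bar y,\bar\nu)$. For small $\mu$ it therefore has exactly one critical point there, and the Hessian at that point is nonsingular with $n_-$ negative eigenvalues. Denote the $x$-part of the critical point by $x(\mu)$.

**Lemma 2** *Let $x$ be near $\bar x$ and $\mu$ small. Suppose that $Df(x)$ is a nonnegative combination of vectors $\lambda^TD_xh(x,y)$, where each $(y,\lambda)$ is, for some $j$, a $\mu_j$-stationary pair with $y\in W_j$ and $\hat h_{\mu_j}(x,y)=0$. Then, after collecting terms, these data form the above critical point of $\mathcal L_\mu$. In particular, $x=x(\mu)$. This too remains true under $C^2$-small perturbations of the data.*

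**Proof.** By Lemma 1, at most one point $y^j$ occurs for each $j$. Its multipliers form a convex set, so its terms combine into one term $\alpha_j(\lambda^j)^TD_xh(x,y^j)$. If there is no such term, put $\alpha_j=0$.

Let $(x,\mu)\to(\bar x,0)$. Then $y^j\to\bar y^j$, and $\lambda^j$ accumulates in $\Lambda(\bar x,\bar y^j)$. By Sym-MFCQ the $\alpha_j$ are bounded. Uniqueness of $\bar\nu$ gives $\alpha_j\lambda^j\to\bar\nu^j$. So eventually $\alpha_j>0$ and $\lambda^j_l>0$ for all $l\in I_j$. For $l\notin I_j$ we have $\lambda^j_l=0$, since $h_l(\bar x,\bar y^j)<0$. The hypotheses now say precisely that $D\mathcal L_\mu=0$. □

The next theorem is essentially that of Jongen and Shikhman [9]. We include a proof for the form used here.

**Theorem 1** *Under A$_{\rm gen}$ there are finitely many KKT points in $K$. Among the data satisfying (1), A$_{\rm gen}$ holds on a set that is open for the $C^2$-norm on $K\times Z$ and dense for every $C^k$-norm.*

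**Proof.** By compactness, Sym-MFCQ on $F\cap K$ is an open condition. With Carathéodory's theorem it also bounds the multipliers. Hence KKT points in $K$ of converging data accumulate only at KKT points of the limit. Lemmas 1 and 2 with $\mu=0$ now give finiteness and openness.

For density, add small polynomials of degree at most $3n+5$ to $f$ and the $h_l$, cut off outside a neighborhood of $K\times Z'$. Condition (1) persists, with a slightly larger $C_0$. The 2-jets at up to $n+2$ distinct points depend submersively on the coefficients. By Sard's theorem, for almost all coefficients the finitely many systems below have only regular solutions. In particular, the overdetermined ones have none.

A *block* with index set $I$ consists of unknowns $y$ and $\lambda\in\mathbb R^I$, where $\lambda>0$ has sum one, together with the equations $h_I(x,y)=0$ and $\lambda^TB_I(x,y)=0$. Not counting $x$, it has one more equation than unknowns. Different blocks have different points $y$.

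A violation of Sym-MFCQ yields $p\le n+1$ blocks and the $n$ equations $\sum_j\alpha_j(\lambda^j)^TD_xh(x,y^j)=0$, where $\alpha>0$ has sum one. This system is overdetermined.

A KKT point yields $p\le n$ blocks and the equations $Df=\sum_j\alpha_j(\lambda^j)^TD_xh(x,y^j)$ with $\alpha>0$. This square system is equivalent to $D\mathcal L=0$, with $I_j$ the support of $\lambda^j$. So the Hessian is nonsingular. Each of the following additions makes the system overdetermined:

- the condition $x\in\partial K$;
- an equation $h_l(x,y^j)=0$ with $l\notin I_j$, or a further block;
- a relation $u^TB_{I'}(x,y^j)=0$ with $\|u\|=1$, $I'\subset I_j$ and $|I'|\le\min(k_j-1,r)$;
- singularity of $H_{\lambda^j}$ on $\ker B_{I_j}\neq\{0\}$.

The third addition has at most $r-1$ new unknowns and $r$ new equations. These are independent of the earlier equations because $u$ is not a multiple of $\lambda^j$. The fourth is a nontrivial polynomial condition on second derivatives, which occur in no other equation. It defines finitely many manifolds of positive codimension.

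Thus the blocks account for all active points and all active constraints, and the rank conditions hold. If $\ker B_{I_j}\ne\{0\}$, then $y^j$ is regular. The second order necessary condition for $\min\{t\mid h(x,y)\le te\}$ makes $H_{\lambda^j}$ positive semidefinite on this kernel. Being nonsingular there, it is positive definite. □

**Remark 1** At a nonregular active point, some multiplier has a zero entry in $I(x,y)$: if necessary, move a multiplier along an affine dependence. This gives one block and one further equation. So for almost all of the above perturbations, $S$ has Hausdorff dimension at most $n-2$ (and is empty if $n=1$).

## 4 Transformation of GSIP into SIP

For $q\ge0$ put

$$\ell(x,y,q,\lambda)=\lambda^T(h+q)-\tfrac12\lambda^TA\lambda=\lambda^Th+\sum_lq_l\lambda_l\big(1-\tfrac12\lambda_l\big)-\frac1{2c}\|\lambda^TB\|^2.$$

In an orthonormal basis containing $e/\sqrt m$, one sees that $d$ is $m$ times the determinant of the form $A$ restricted to $e^\perp$. Hence $d\ge0$. Moreover, $d>0$ if and only if the rows $B_l$ with $q_l=0$ are affinely independent. In particular, $d>0$ for $q>0$.

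If $d>0$, then $\ell$ has a unique maximizer $\lambda$ on the hyperplane $e^T\lambda=1$. It is characterized by $h+q-A\lambda\in\mathbb Re$, and the maximum equals $\frac12z^TN^{-1}z$. We may therefore extend $\Theta$ to all $q\ge0$ by

$$\Theta(x,y,q)=\sup\{\ell(x,y,q,\lambda)\mid e^T\lambda=1\}\in\mathbb R\cup\{+\infty\}.$$

This function is lower semicontinuous. Since $A$ is positive semidefinite,

$$h+q=te\quad\Longrightarrow\quad\Theta\le t.\tag{6}$$

Where $d>0$, differentiating $\ell$ at its maximizer gives

$$D_{q_l}\Theta=\lambda_l\big(1-\tfrac12\lambda_l\big),\quad D_y\Theta=\lambda^TB\big(\mathrm{Id}-\tfrac1cH_\lambda\big),\quad D_x\Theta=\lambda^TD_xh-\tfrac1c\lambda^TB\sum_l\lambda_lD_x(B_l^T).\tag{7}$$

**Lemma 3** *Let $x\in K$, $y\in Z$, $q\ge0$ and $\mu\ge0$.*

a. *There is a continuous function $w=w(x,y,\mu)$ with $\|w\|\le1$ and*
$$\Theta(x,y,q+\mu e)\ge\hat h_\mu(x,y+w)+\tfrac c4\|w\|^2.$$
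*If $y$ belongs to a $\mu$-stationary pair, then $w=0$.*

b. *If $x\in F$, then $\Theta(x,y,q)\ge0$. Equality holds if and only if $y\in Y_0(x)$ and $q=-h(x,y)$.*

c. *Let $y\in\operatorname{int}Z$ and $d(x,y,q+\mu e)>0$, and let $\lambda$ be the maximizer at this point. Suppose that $(y,q)$ satisfies the first order conditions for minimizing $\Theta(x,y,q+\mu e)$ subject to $q\ge0$. Then $(y,\lambda)$ is $\mu$-stationary, and*
$$q_l\lambda_l=0\ \text{ for all }l,\qquad h+q-\mu\lambda\in\mathbb Re,\qquad\Theta=\hat h_\mu(x,y),\qquad D_x\Theta=\lambda^TD_xh.$$

d. *Suppose in c that also $q+\lambda>0$ and that $\hat h_\mu(x,\cdot)$ grows at least quadratically near $y$. Then $(y,q)$ is a nondegenerate local minimizer.*

**Proof.** a. For $\lambda\in\Delta$,

$$\ell(x,y,q+\mu e,\lambda)\ge\min_w\Big[\lambda^T(h+Bw)+\mu\rho(\lambda)+\tfrac c2\|w\|^2\Big].$$

The bracket is concave in $\lambda$ and strongly convex in $w$, so it has a saddle point on $\Delta\times\mathbb R^r$. The component $w$ is unique and depends continuously on $(x,y,\mu)$. It equals $-B^T\lambda/c$, so $\|w\|\le1$.

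By (2), $h_l+B_lw\ge h_l(x,y+w)-\frac c4\|w\|^2$ for all $l$. Maximizing the bracket over $\lambda$ now gives the estimate. For a $\mu$-stationary pair, $(\lambda,0)$ is a saddle point.

b. Part a gives $\Theta\ge0$, and equality forces $w=0$ and $y\in Y_0(x)$. In that case take $\lambda\in\Lambda(x,y)$. Then

$$0\ge\ell=\sum_lq_l\lambda_l(1-\tfrac12\lambda_l)\ge0.$$

So $q_l\lambda_l=0$ for all $l$, $A\lambda=0$, and $\lambda$ maximizes $\ell$. Hence $h+q=te$, and any $l$ with $\lambda_l>0$ shows that $t=0$. The converse follows from (6).

c. By (7), the conditions in $q$ give $0\le\lambda_l\le2$. Since $e^T\lambda=1$, we get $\lambda\in\Delta$, and complementarity gives $q_l\lambda_l=0$. Now $\|H_\lambda\|<c$, so $D_y\Theta=0$ implies $\lambda^TB=0$. The equation for the maximizer becomes $h+q-\mu\lambda\in\mathbb Re$. Thus $\lambda$ attains $\hat h_\mu$. The formulas for $\Theta$ and $D_x\Theta$ follow by substitution.

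d. Strict complementarity follows from (7). Let $y'$ be near $y$, so that $w(x,y',\mu)$ is small. By part a, for all $q'\ge0$,

$$\Theta(x,y',q'+\mu e)-\Theta(x,y,q+\mu e)\ge\gamma\|y'+w-y\|^2+\tfrac c4\|w\|^2\ge\gamma'\|y'-y\|^2$$

with $\gamma,\gamma'>0$. Hence the Hessian is positive on each direction $(\eta,\pi)$ along the face with $\eta\neq0$.

Now let $\eta=0$ and $\pi\neq0$. The vector $\pi$ vanishes on the support of $\lambda$, so its projection $\tilde\pi$ onto $e^\perp$ is nonzero. Replace $q$ by $q+\tau\pi$ and $\lambda$ by $\lambda+\zeta$ with $\zeta\in e^\perp$. This changes $\ell$ by

$$\tau\pi^T\zeta-\tfrac12\zeta^TA\zeta-\tfrac\tau2\sum_l\pi_l\zeta_l^2,$$

where $A$ is taken at $q+\mu e$. The choice $\zeta=\beta\tau\tilde\pi$ with a small fixed $\beta>0$ gives quadratic growth in $\tau$. So the Hessian is positive on this direction too. □

**Theorem 2** *(Exact transformation) Assume (1) and (2), and let $x\in K$.*

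a. *The point $x$ is feasible for $\mathrm{SIP}_0$ if and only if $x\in F$. If MFCQ holds on $Y(x)$, this is equivalent to $x\in M$.*

b. *For $x\in F$, the active indices of $\mathrm{SIP}_0$ are exactly the points $(y,-h(x,y),0)$ with $y\in Y_0(x)$.*

c. *If $y\in Y_0(x)$ is regular with multiplier $\lambda$, then $d>0$ and $D_xG=d\,\lambda^TD_xh$ at the corresponding index. Hence, on $(F\cap K)\setminus S$, EMFCQ is equivalent to Sym-MFCQ, and both problems have the same KKT points. If LICQ holds on $Y(x)$ for all $x\in K$, then $S=\emptyset$.*

d. *If A$_{\rm red}$ holds at $x$, then $\mathrm{SIP}_0$ satisfies the Reduction Ansatz at $x$. If Sym-MFCQ also holds at $x$, its reduced constraints are positive smooth multiples of the reduced constraints $\sigma_j=\min_{y\in W_j}\hat h(\cdot,y)$ of GSIP. Here the $W_j$ are small balls around the active points.*

**Proof.** Let $P=-\frac12z^T\operatorname{adj}(N)z$, so that $P=d\,\Theta$ wherever $d>0$.

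a. Let $x\in F$. By Lemma 3b, $P\ge0$ for $q>0$, and by continuity for $q\ge0$. So all three terms of $G$ are nonnegative.

If $x\notin F$, choose $y$ and $s$ with $\hat h(x,y)<-s<0$, and put $q=-h-se>0$. This index lies in the box. By (6), $G=d(\Theta+s/2)\le-sd/2<0$.

b. If $G=0$, then $h+q+se=0$, so $0\le\hat h(x,y)\le-s$. This gives $s=0$, $y\in Y_0(x)$ and $q=-h$.

Conversely, let $y\in Y_0(x)$. For $q=-h+te$ with $t>0$, (6) gives $0\le P\le td$. Letting $t\to0$ shows that $G(x,y,-h,0)=0$.

c. The zero entries of $q=-h$ are those in $I(x,y)$, so regularity means $d>0$. Near the index we have

$$G=d\,(\Theta+s/2)+\|h+q+se\|^2.$$

At the index, $\Theta$, $s$ and $h+q$ vanish. Parts b and c of Lemma 3 give the formula for $D_xG$. The remaining assertions follow from the definitions.

d. By Lemma 1, the active points are isolated, hence finite in number. By Lemmas 1 and 3d, each $(y^j,-h(x,y^j))$ is a nondegenerate minimizer of $\Theta(x,\cdot,\cdot)$.

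For $G$, the multipliers of the active bounds are $d\lambda_l(1-\frac12\lambda_l)>0$ for $q_l\ge0$, and $d/2>0$ for $s\ge0$. At the index, $\Theta$ and its gradient along the face vanish. So the Hessian of $G$ along the face is $d$ times that of $\Theta$, plus a positive semidefinite matrix. This proves the Reduction Ansatz.

For $x'$ near $x$, continue the minimizer of $\Theta$ smoothly. By Lemmas 3c and 1, its value is $\sigma_j(x')$, and it satisfies $h+q=\sigma_j(x')e$. If $\sigma_j(x')=0$, this point, with $s=0$, is also a local minimizer of $G(x',\cdot)$ with value zero. So the reduced constraint $G_j$ of $\mathrm{SIP}_0$ vanishes on $\{\sigma_j=0\}$.

By c and Sym-MFCQ, $DG_j(x)=d\,D\sigma_j(x)\neq0$. Hadamard's lemma gives $G_j=a_j\sigma_j$ with a smooth function $a_j$ and $a_j(x)=d>0$. □

We turn to (4). Write $\mu(x,y,q)=\varepsilon\chi(d(x,y,q)/\delta)$. At each point either $\mu>0$ or $d>\delta/2$. So $d(x,y,q+\mu e)>0$ always, and $G_\varepsilon$ is a $C^\infty$-function near $K\times Z\times[0,Q]^m$.

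Let $\sigma_\varepsilon(x)$ be the minimum of $G_\varepsilon(x,\cdot)$ over the box, and let $F_\varepsilon=\{\sigma_\varepsilon\ge0\}$. Let $s_0>0$ be the minimum of $\hat h$ on $K\times(Z'\setminus\operatorname{int}Z)$. Then

$$\min(\sigma,s_0)\le\sigma_\varepsilon\le\sigma+\varepsilon.\tag{8}$$

The lower bound follows from Lemma 3a. For the upper bound, take a minimizer $y$ of $\hat h(x,\cdot)$ on $Z$ and put $q=\sigma(x)e-h(x,y)$. Then (6) gives

$$G_\varepsilon(x,y,q)\le\sigma(x)+\mu(x,y,q).\tag{9}$$

**Lemma 4** *Fix $\delta$. Let $\varepsilon_i\to0$ and $x^i\to x\in K$, with $\sigma_{\varepsilon_i}(x^i)\to0$. Let $(y^i,q^i)$ minimize $G_{\varepsilon_i}(x^i,\cdot)$ on the box. Then $\sigma(x)=0$ and, along a subsequence,*

$$y^i\to y\in Y_0(x),\qquad q^i\to-h(x,y),\qquad D_xG_{\varepsilon_i}(x^i,y^i,q^i)\to\lambda^TD_xh(x,y)$$

*for some $\lambda\in\Lambda(x,y)$.*

**Proof.** By (8), $\sigma(x)=0$. Pass to a subsequence with $(y^i,q^i)\to(y,q)$. Lower semicontinuity gives $\Theta(x,y,q)\le0$, and Lemma 3b identifies $y$ and $q$. In particular, the bounds $q_l\le Q$ are eventually inactive.

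Let $\lambda^i$ be the maximizers of $\ell$. By (7), and since $\sum_l\lambda^i_l(1-\frac12\lambda^i_l)=\rho(\lambda^i)$,

$$0\le D_{q_l}G_{\varepsilon_i}=\lambda^i_l\big(1-\tfrac12\lambda^i_l\big)+\rho(\lambda^i)D_{q_l}\mu.$$

Summing over $l$ gives $\rho(\lambda^i)(1+\sum_lD_{q_l}\mu)\ge0$. Since $D\mu=O(\varepsilon_i)$, we obtain $\|\lambda^i\|^2\le2$ for large $i$.

So we may assume $\lambda^i\to\lambda$, and the displayed inequalities give $\lambda\in\Delta$. From $\ell(x,y,q,\lambda)=0$ and $h+q=0$ we get $\lambda^TA\lambda=0$. This means $\lambda\in\Lambda(x,y)$. Finally, pass to the limit in $D_xG_{\varepsilon_i}=D_x\Theta+\rho(\lambda^i)D_x\mu$, using (7). □

For $x\in F\cap K$ let

$$\delta(x)=\min_{y\in Y_0(x)}d(x,y,-h(x,y)).$$

This number is positive if and only if $x\notin S$. Under A$_{\rm gen}$, let $\delta_0>0$ be the minimum of $d(\bar x,\bar y,-h(\bar x,\bar y))$ over the KKT points $\bar x\in K$ and their regular active points $\bar y$. Empty minima are $+\infty$.

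**Theorem 3** *(Regular transformation) Assume (1) and (2).*

a. *On $K$ we have $F\subset F_\varepsilon\subset\{\sigma\ge-\varepsilon\}$. If $\bar x\in F\cap K$ and $0<\delta_1<\delta(\bar x)$, there is a neighborhood of $\bar x$ on which $F_\varepsilon=F$ for all $\delta\le\delta_1$ and all $\varepsilon$.*

*Now assume A$_{\rm gen}$ and fix $0<\delta<\delta_0$. Then $F\cap K=\operatorname{cl}M\cap K$, and the following hold for all sufficiently small $\varepsilon$.*

b. *$\mathrm{SIP}_{\delta,\varepsilon}$ satisfies EMFCQ at every feasible point in $K$.*

c. *There is a bijection $\bar x\mapsto x_\varepsilon$ from the KKT points of GSIP in $K$ onto those of $\mathrm{SIP}_{\delta,\varepsilon}$ in $K$, with $x_\varepsilon\to\bar x$ as $\varepsilon\to0$. Each $x_\varepsilon$ satisfies the Reduction Ansatz and is nondegenerate with Morse index $\operatorname{ind}(\bar x)$. If $\bar x$ has no corner point, then $x_\varepsilon=\bar x$.*

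d. *In $K$, the local minimizers of $\mathrm{SIP}_{\delta,\varepsilon}$ are exactly the local minimizers of $f$ on $\operatorname{cl}M$. Each of them satisfies A$_{\rm red}$ and has a neighborhood on which $F_\varepsilon=\operatorname{cl}M$.*

e. *Suppose that $F\cap\partial K=\emptyset$. Then both problems have the same global minimizers over $K$. If $a$ is not the value of $f$ at a KKT point in $K$, then $F\cap K\cap\{f\le a\}$ and $F_\varepsilon\cap K\cap\{f\le a\}$ are homeomorphic, for $\varepsilon$ below a bound that may depend on $a$.*

**Proof.** a. The inclusions follow from (8). Let $x$ be near $\bar x$ with $\sigma(x)<0$. The index $(y,q)$ used in (9) is then near $(\bar y,-h(\bar x,\bar y))$ for some $\bar y\in Y_0(\bar x)$. So $d(x,y,q)>\delta_1$ and $\mu(x,y,q)=0$. By (9), $x\notin F_\varepsilon$.

b. Suppose that EMFCQ fails at points $x^i$ with $\varepsilon_i\to0$. Carathéodory's theorem and Lemma 4 give a limit point $x\in F\cap K$ with $0\in V(x)$, contrary to A$_{\rm gen}$.

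We record a further consequence of Lemma 4. Let $\bar x\in K$ with $\sigma(\bar x)=0$, and choose $\xi$ with $v\xi>0$ for all $v\in V(\bar x)$. Then there is $\kappa>0$ such that, for $x$ near $\bar x$ and small $\varepsilon$,

$$D_xG_\varepsilon(x,y,q)\,\xi\ge\kappa\quad\text{at all minimizers }(y,q)\text{ of }G_\varepsilon(x,\cdot).\tag{10}$$

By Danskin's theorem, $\sigma_\varepsilon$ increases along $\xi$ at rate at least $\kappa$ near $\bar x$. By (8), so does $\sigma$.

This recovers two facts from [3, 9]. First, $\bar x$ lies in the closure of $\{\sigma>0\}$, so $F\cap K=\operatorname{cl}M\cap K$. Second, every local minimizer in $K$ of $f$ on $F$ is a KKT point. Indeed, at any other point, separation provides such a $\xi$ with $Df(\bar x)\xi<0$.

c. *Localization.* By Lemma 4, Carathéodory's theorem and Sym-MFCQ, the KKT points of $\mathrm{SIP}_{\delta,\varepsilon}$ in $K$ accumulate only at KKT points of GSIP as $\varepsilon\to0$. Fix such a point $\bar x$. If $p=0$, it is a nondegenerate critical point of $f$ with $\sigma(\bar x)>0$, and the claims follow from (8). So let $p\ge1$, and put $\bar q^j=-h(\bar x,\bar y^j)$.

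On a neighborhood of $(\bar x,\bar y^j,\bar q^j)$ that does not depend on $\varepsilon$, the function $\mu$ is a constant $\mu_j$. At a regular point $d>\delta$, so $\mu_j=0$. At a corner point $d=0$, so $\mu_j=\varepsilon$.

Let $x$ be near $\bar x$ and $\varepsilon$ small. By Lemma 4, each minimizer of $G_\varepsilon(x,\cdot)$ is near some $(\bar y^j,\bar q^j)$. By Lemma 3c, it yields a $\mu_j$-stationary pair with

$$G_\varepsilon=\hat h_{\mu_j},\qquad D_xG_\varepsilon=\lambda^TD_xh.$$

By Lemma 2, the only possible KKT point near $\bar x$ is $x_\varepsilon:=x(\mu_1,\dots,\mu_p)$. Without corner points, all $\mu_j$ vanish and $x_\varepsilon=\bar x$.

*Existence and reduction.* Let $(y^j,\lambda^j,\alpha_j)$ be the other components of the critical point of $\mathcal L_\mu$. Then $h_l-\mu_j\lambda^j_l$ has a common value $t_j$ on $I_j$, and is smaller than $t_j$ for $l\notin I_j$. So $(y^j,\lambda^j)$ is $\mu_j$-stationary, with $\hat h_{\mu_j}(x_\varepsilon,y^j)=0$.

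By Lemma 1, $y^j$ is the only stationary point in $W_j$. Hence every minimizer of $G_\varepsilon(x_\varepsilon,\cdot)$ has value zero, and $x_\varepsilon$ is feasible. Put

$$q^j=t_je-h(x_\varepsilon,y^j)+\mu_j\lambda^j.$$

This vector is close to $\bar q^j$, vanishes on $I_j$ and is positive elsewhere. At $(x_\varepsilon,y^j,q^j+\mu_je)$, the vector $\lambda^j$ solves the equation for the maximizer of $\ell$, and the value is zero. So $(y^j,q^j)$ is active.

There are no other active indices. Indeed, $y^j$ determines its multiplier, by strict concavity if $\mu_j>0$ and by affine independence if $\mu_j=0$. Lemma 3c then determines $q$.

Thus $x_\varepsilon$ is a KKT point with positive multipliers $\alpha_j$. Lemmas 1 and 3d give the Reduction Ansatz. By Lemma 3c, the reduced constraint $\varphi_j(x)$ is the value of $\Phi_j(x,\cdot,\cdot)$ at a critical point near $(y^j,\lambda^j)$. If $\mu_j=0$, then $\varphi_j=\sigma_j$ by Lemma 1.

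*The index.* The Hessian of $\Phi_j$ with respect to $(y,\lambda)$ is the form

$$\eta^TH_{\lambda^j}\eta+2\zeta^TB_{I_j}\eta-\mu_j\|\zeta\|^2,\qquad\zeta\in\mathbb R^{I_j},\quad \sum_l\zeta_l=0.$$

We claim that it is nonsingular with exactly $r$ positive eigenvalues. If $\mu_j=0$, this is the standard inertia formula for a bordered matrix, since $\zeta\mapsto B_{I_j}^T\zeta$ is injective and $H_{\lambda^j}$ is positive definite on $\ker B_{I_j}$. If $\mu_j=\varepsilon$, the $\zeta$-block is negative definite. Its Schur complement is $D_y^2\hat h_\varepsilon(x_\varepsilon,y^j)$, which is positive definite by Lemma 1.

Hence the block of $D^2\mathcal L_\mu$ belonging to all $(y^j,\lambda^j)$ is nonsingular with $pr$ negative eigenvalues. Its Schur complement is the Hessian of $f-\sum_j\alpha_j\varphi_j$ with respect to $(x,\alpha)$. This bordered matrix is therefore nonsingular with $n_--pr$ negative eigenvalues. It follows that the $D\varphi_j$ are independent and that the restricted Hessian is nonsingular, with $n_--pr-p=\operatorname{ind}(\bar x)$ negative eigenvalues.

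d. By b and c, a local minimizer of $\mathrm{SIP}_{\delta,\varepsilon}$ in $K$ is a point $x_\varepsilon$ of index zero. By (5), $\bar x$ has no corner point. So A$_{\rm red}$ holds, $x_\varepsilon=\bar x$, and $F_\varepsilon=F$ near $\bar x$ by a. Thus $\bar x$ is a local minimizer on $F$.

Conversely, let $\bar x\in K$ be a local minimizer on $\operatorname{cl}M$. Sym-MFCQ holds near $\bar x$, so $\operatorname{cl}M=F$ there, and $\bar x$ is a KKT point. It is a strict local minimizer, because KKT points are isolated.

Minimize $f$ over the intersection of $F_\varepsilon$ with a small closed ball around $\bar x$. By a, the minimizers converge to $\bar x$ as $\varepsilon\to0$. So for small $\varepsilon$ they are local minimizers of $\mathrm{SIP}_{\delta,\varepsilon}$. By the first part, they equal $\bar x$.

e. By a, $F_\varepsilon$ also avoids $\partial K$ for small $\varepsilon$. So all global minimizers over $K$ are local minimizers, and d applies.

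Put $\psi=\min(\sigma,a-f)$ and $\psi_\varepsilon=\min(\sigma_\varepsilon,a-f)$. The set $\Sigma=\{x\in K\mid\psi(x)=0\}$ is compact and lies in $\operatorname{int}K$. At each $x\in\Sigma$, separation gives a vector $\xi$ with $v\xi>0$ on $V(x)$, and with $Df(x)\xi<0$ if $f(x)=a$.

Combine these vectors by a partition of unity. By (10), we obtain a smooth vector field along which $\psi_\varepsilon$ increases at a fixed positive rate, on a fixed neighborhood of $\Sigma$, for all small $\varepsilon$. By (8), $\psi$ does too.

The flow identifies $\Sigma\times[-\tau,\tau]$ with a neighborhood of $\Sigma$. In these coordinates, $\{\psi\ge0\}$ is given by $t\ge0$. The set $\{\psi_\varepsilon\ge0\}$ is given by $t\ge t_\varepsilon(x)$, where $t_\varepsilon$ is continuous and tends to zero uniformly. On the rest of $K$, the two functions have the same sign for small $\varepsilon$.

On each flow line, take the piecewise linear map that fixes $\pm\tau$ and sends $0$ to $t_\varepsilon(x)$. Extended by the identity, this is the required homeomorphism. □

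**Remark 2** The local minimizers of $f$ on $M$ are the local minimizers on $\operatorname{cl}M$ that belong to $M$. A point $x\in F$ belongs to $M$ if and only if $g(x,y)=0$ for all $y\in Y_0(x)$. Under A$_{\rm gen}$, the finitely many active indices of the transformed problem therefore show whether a local infimum of GSIP is attained.

## 5 Numerical methods

The obstacle to exchange and discretization methods noted in [15] is that a finite subset of $Y(x)$ has to move with $x$. In (3) and (4), each fixed index gives a smooth inequality that is valid on all of $M\cap K$. Evaluating it takes one evaluation of $h$ and $D_yh$, and linear algebra of order $m+1$. So the methods for SIP in [6] can be applied.

The threshold $\delta_0$ need not be known in advance.

**Algorithm**

Step $i$ ($i=1,2,\dots$):

1. Put $\delta=\varepsilon=2^{-i}$ and compute a global minimizer $x^i$ of $\mathrm{SIP}_{\delta,\varepsilon}$ over $K$.
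2. Stop if $x^i$ is feasible for $\mathrm{SIP}_0$. Otherwise go to step $i+1$.

**Theorem 4** *Assume (1), (2) and A$_{\rm gen}$.*

a. *Every local minimizer in $K$ of $f$ on $\operatorname{cl}M$ is a nondegenerate local minimizer of $\mathrm{SIP}_0$ and satisfies the Reduction Ansatz for it. Newton's method for the Karush-Kuhn-Tucker system of $\mathrm{SIP}_0$ is locally quadratically convergent there.*

b. *If $F\cap K$ is nonempty and does not meet $\partial K$, the algorithm stops after finitely many steps with a global minimizer of $f$ on $\operatorname{cl}M\cap K$.*

**Proof.** a. By Theorem 3c,d and its proof, A$_{\rm red}$ holds, and the point is a nondegenerate minimizer for the constraints $\sigma_j\ge0$. By Theorem 2d, the reduced constraints of $\mathrm{SIP}_0$ differ from these by positive smooth factors. Such factors preserve nondegeneracy. The combined first order system of the two levels therefore has a nonsingular Jacobian (cf. [6]).

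b. Let $X^*$ be the finite set of global minimizers and $f^*$ the optimal value. By Theorem 3d, $X^*\cap S=\emptyset$. By Theorem 3a, there is a neighborhood $U$ of $X^*$ on which $F_\varepsilon=F$ for all small $\delta$ and all $\varepsilon$.

We have $f(x^i)\le f^*$ and $\sigma(x^i)\ge-2^{-i}$. If the algorithm did not stop, all accumulation points would lie in $X^*$. Then $x^i\in U$, and hence $x^i\in F$, for large $i$, a contradiction. At termination, $x^i\in F$ and $f(x^i)\le f^*$. □

**Remark 3** The transformations raise the dimension of the index set by $m+1$ in (3) and by $m$ in (4), and they require the bounds (2). The lower level remains a global optimization problem, as it is for a general SIP. Equality constraints in $Y(x)$ are not covered.
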